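\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Intensity estimation under an unspecified baseline]{Estimation of the intensity of a doubly stochastic Poisson process under an unspecified baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A counting process has intensity $\lambda_t=n\alpha(t)q(X_t)$, where $X$ is a continuous It\^o semimartingale and $\alpha$ is an unknown function of time with no regularity. One path of each process is observed on a fixed interval. Although every $q$ explains the realised intensity for some $\alpha$, we show that $q$ can be estimated up to a multiplicative constant, uniformly over all baselines lying between two positive constants. The minimax rate is $(\log n)^{-3/2}$. If only $\int\exp(|\log\alpha|^p)$ is bounded, it is $(\log n)^{-3/2+1/p}$ for $p\ge2$ and $(\log n)^{-1}$ for $1\le p\le2$. One estimator attains all these rates. It compares high powers of local counts at many scales, with an exponent selected from the data. Semimartingales are a critical case: for a slightly smoother covariate, no estimator is uniformly consistent. For $q(x)=e^{\theta x}$ and a Brownian covariate, the minimax quadratic risk is equivalent to $2\pi^2r/(\log n)^2$, where $r$ bounds $\log\int\alpha-\int\log\alpha$.
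\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
The frequency of a recurrent event is often driven by one environmental variable. Deschatre \cite{deschatre} describes this by a doubly stochastic Poisson process with intensity $nq(X_t)$, where $X$ is a continuous It\^o semimartingale observed on a fixed time interval. He estimates a $\beta$-H\"older function $q$ at the optimal rate $n^{-\beta/(2\beta+1)}$, and finds that spikes in French electricity prices are more frequent at low temperatures.

\medskip
Cold days also occupy particular places in the calendar, as do holidays, plant maintenance and changes in market rules. The usual protection against such effects is the unspecified baseline of Cox \cite{cox}, which leads to
\begin{equation}\label{model}
\lambda_t=n\,\alpha(t)\,q(X_t).
\end{equation}
Survival analysis removes $\alpha$ by comparing individuals who have different covariates at the same time \cite{cox,osullivan}. In \eqref{model} there is only one covariate path, and the partial likelihood does not depend on $q$. Moreover, along the observed path, $(\alpha,q)$ gives the same intensity as $(\alpha\,q(X_\cdot),1)$. The only remaining information is that $\alpha$ is fixed and $X$ is random. We ask whether this is enough to estimate $q$, and at what rate.

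\medskip
Recent work on covariate-driven intensities relies on a growing window \cite{gkr} or on independent replications \cite{yara}. In environmental epidemiology, the baseline is taken to be smooth \cite{dominici}, or locally constant as in the case-crossover design \cite{maclure}. In linear regression, an arbitrary bounded disturbance is harmless when the inputs are drawn independently at each time \cite{gp,granichin}. We borrow from that literature the use of the innovations of the input as instruments. However, it needs a total squared innovation tending to infinity, and here this quantity is the finite quadratic variation of $X$.

The closest results concern confounding under infill asymptotics. Bolin and Wallin \cite{bolin} study generalised least squares with a Gaussian error of known covariance. Datta and Stein \cite{datta} consider a linear effect, with a stationary Gaussian covariate and confounder whose covariances have irregular terms $|t|^{a_1}$ and $|t|^{a_2}$, $a_1,a_2>0$. On an interval, under a condition on the cross-covariance, they estimate the slope consistently when $a_1<a_2+1$. For the usual covariance families they show that this is necessary, except possibly at equality. Huang \cite{huang} obtains polynomial minimax rates in a spectral model with known spectra. A Brownian covariate and a baseline without regularity correspond to $a_1=1$ and $a_2=0$, which lies on the boundary. We are not aware of a uniform consistency result there, even for a linear effect.

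\subsection{Objectives and results}
Since $q$ is defined only up to a constant factor, our target is $F=\log(q/q(0))$ on an interval $I\ni0$ that is sufficiently visited by $X$. We assume that $\log q$ has a H\"older continuous derivative on $I$.

\medskip
The main result, Proposition \ref{minimax}, gives the minimax rate for $F$ under conditions on the size of the baseline only:
\[
\begin{array}{ll}
(\log n)^{-3/2}&\text{if } R^{-1}\le\alpha\le R,\\[2pt]
(\log n)^{-3/2+1/p}&\text{if }\int\exp(|\log\alpha|^p)\le R,\quad 2\le p<\infty,\\[2pt]
(\log n)^{-1}&\text{if }\int\exp(|\log\alpha|^p)\le R,\quad 1\le p\le2.
\end{array}
\]
The upper bounds follow from an oracle inequality, Proposition \ref{oracle}, for an estimator that does not use $p$, $R$ or the regularity of $q$. The lower bounds already hold for the family $q(x)=e^{\theta x}$ fitted in \cite{deschatre}. Proposition \ref{critical} shows that uniform consistency is lost when the covariate is smoother than Brownian motion by a suitable power of a logarithm.

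\medskip
The following heuristic explains the exponents. About $J\asymp\log n$ time scales are visible, and the squared increments of $X$ sum to a quantity of order one at each of them. If $\log\alpha$ oscillates with amplitude $s_j$ at scale $j$, the information is $\sum_js_j^{-2}$. It is at least $J^2$ when $\sum s_j^2\le1$, and at least $J^3$ when $\sum s_j\le1$. The difficulty is that the oscillations of a bounded function satisfy only the first constraint. To reach $J^3$, we raise the local counts to a power $\gamma$ of order $\log n$ before comparing them. This multiplies the signal by $\gamma$. By an inequality for Muckenhoupt weights \cite{fkp,buckley}, the sum of the squared oscillations is multiplied only by $\gamma$, rather than by $\gamma^2$.

\medskip
A second objective is an exact constant. In Section \ref{parametric} we find the asymptotic minimax risk for the exponential family with a Brownian covariate, when the ratio between the arithmetic and geometric means of $\alpha$ is bounded.

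\medskip
Section \ref{setting} describes the model and Section \ref{estimation} the estimator. The oracle inequality is proved in Section \ref{prooforacle}, and the remaining statements in Section \ref{otherproofs}.

\section{Statistical setting}\label{setting}

After affine changes of time and space, the observation period is $[0,1]$ and $I=[0,1]$. On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\P)$ with a Brownian motion $W$, let
\[
X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s .
\]

\begin{assumption}\label{assX}
The processes $\mu$ and $\sigma$ are progressively measurable, and there are constants such that $|\mu_t|\le\bar\mu$ and $0<\underline\sigma\le\sigma_t\le\bar\sigma$.
\end{assumption}

Take a unit-rate Poisson random measure on $[0,1]\times\mathbb R_+$, independent of $\mathcal F_1$. Let $N$ count its points $(t,z)$ with $z\le\lambda_t$, where $\lambda$ is given by \eqref{model}. Given $\mathcal F_1$, $N$ is a Poisson process with mean measure $\Lambda(dt)=\lambda_tdt$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the random measure up to time $t$, so that $W$ is a $(\mathcal G_t)$-Brownian motion. We observe $X$ and $N$, and therefore also $\langle X\rangle(A)=\int_A\sigma_t^2dt$ for every interval $A$.

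Let $l^x_1$ be the occupation density of $X$ at time $1$. As in \cite{deschatre}, we fix $\nu\in(0,1]$ and condition on
\[
D=D(I,\nu)=\Big\{\inf_{x\in I}l_1^x\ge\nu\Big\},\qquad\text{assuming }\P(D)>0 .
\]
We use only that, on $D$, the path spends a time at least $\nu|B|$ in each interval $B\subset I$.

For $\beta\in(1,2]$ and $L>0$, let $\mathcal Q(\beta,L)$ be the set of locally bounded Borel functions $q\ge0$ such that $f=\log q$ is differentiable on $I$ and
\[
|f(x)|\le L,\qquad|f'(x)|\le L,\qquad|f'(x)-f'(y)|\le L|x-y|^{\beta-1},\qquad x,y\in I.
\]
The function to estimate is $F=f-f(0)$. For $R>1$ and $1\le p<\infty$, we consider the classes of positive Borel functions
\[
\mathcal A_p(R)=\Big\{\alpha:\int_0^1e^{|\log\alpha(t)|^p}dt\le R\Big\},\qquad
\mathcal A_\infty(R)=\{\alpha:R^{-1}\le\alpha\le R\}.
\]
All of them are contained in $\mathcal A_1(eR)$.

\begin{remark}
The drift may depend on time, so $X$ and $\alpha$ may share a seasonal pattern. A random baseline independent of $\mathcal G_1$ is covered by conditioning on it. The baseline may not react to $W$, since $\alpha(t)=1/q(X_t)$ would then hide $q$ completely.
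\end{remark}

\section{Multiscale estimation}\label{estimation}

For $n$ large, set
\[
J=\Big\lfloor\frac{\log_4n}{10}\Big\rfloor,\qquad k=\lceil\sqrt J\rceil,\qquad
\Delta=4^{-k},\qquad\tau=4^{-3J},\qquad h=2^{-\lceil k/2\rceil}.
\]
A $4$-adic time interval $[i4^{-j},(i+1)4^{-j})\subset[0,1)$ is called a \emph{block} if $j=k$, a \emph{window} if $k\le j<k+J$, and a \emph{cell} if $j=3J$. These are denoted by $G$, $Q$ and $c$ respectively. Note that $\sum_{Q\subset G}|Q|=J\Delta$. The quarters of $Q$, from left to right, are $Q_1,\dots,Q_4$.

Fix $\gamma\ge1$. For a $4$-adic interval $A$ made of cells, and for a window $Q$, put
\[
\hat m_A=\frac{\tau}{|A|}\sum_{c\subset A}\Big(\frac{N(c)}{n\tau}\Big)^\gamma,\qquad
\hat\rho_Q=\frac{\hat m_{Q_3}-\hat m_{Q_1}}{\hat m_{Q_3}+\hat m_{Q_1}},
\]
with $0/0=0$. We correlate $\hat\rho_Q$ with
\[
\xi_Q=\int_0^1\chi_Q\,dX,\qquad\chi_Q=\one_{Q_2}-\one_{Q_4}.
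\]
The increment of $X$ over $Q_2$ separates $Q_1$ from $Q_3$, wherever the baseline places its mass inside them. The increment over $Q_4$ carries no signal. Its role is to make the functions $\chi_Q$ orthogonal across scales. For each block, define
\[
S_G=\frac{2}{\gamma J}\sum_{Q\subset G}\hat\rho_Q\,\xi_Q,\qquad
V_G=\frac1J\sum_{Q\subset G}(1-\hat\rho_Q^2)\,\langle X\rangle(Q_2),\qquad x_G=X_{\min G}.
\]
Then $0\le V_G\le\bar\sigma^2\Delta$, and $S_G$ will be seen to be a noisy version of $f'(x_G)V_G$.

Divide $I$ into \emph{bins} of length $h$, and let $v=\nu\underline\sigma^2/64$. A block $G$ is \emph{assigned} to the bin $B$ if $x_G$ is within $h/4$ of the centre of $B$. It is \emph{retained} if, in addition, the sum of $V_{G'}$ over the earlier blocks $G'$ assigned to $B$ is less than $vh$. Our estimator with exponent $\gamma$ is
\begin{equation}\label{estimator}
\hat F_\gamma(x)=\frac1v\sum_{G\text{ retained}}\one_{x_G\le x}\,S_G,\qquad x\in I.
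\end{equation}
Stopping each bin at a fixed amount of information keeps the weights predictable. A similar device is used for volatility estimation in \cite{hoffmann}.

\subsection{Method for exponent selection}
A larger $\gamma$ reduces the noise, until $|\hat\rho_Q|$ approaches $1$ and $V_G$ collapses. This collapse is observable. Call $\gamma$ \emph{admissible} if, for every bin, the sum of $V_G$ over the blocks assigned to it is at least $vh$. Let $\hat\gamma$ be the largest admissible element of
\[
\Gamma=\{1\}\cup\{2^i:\ i\in\mathbb N,\ \sqrt J\le2^i\le J\}.
\]
The final estimator $\hat F$ is $\hat F_{\hat\gamma}$ truncated to $[-\log n,\log n]$. We set $\hat F=0$ if no element of $\Gamma$ is admissible. The procedure requires only $\nu$ and $\underline\sigma$.

\subsection{Square function inequality}
Write $\bar\alpha_A$ for the mean of $\alpha$ over $A$. The deterministic counterparts of $\hat m_A$ and $\hat\rho_Q$ are
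\[
m_A=\frac{\tau}{|A|}\sum_{c\subset A}\bar\alpha_c^{\,\gamma},\qquad
\rho_Q=\frac{m_{Q_3}-m_{Q_1}}{m_{Q_3}+m_{Q_1}}.
\]
They are controlled by
\[
K_\alpha(\gamma)=\int_0^1\alpha^\gamma\,dt\int_0^1\alpha^{-\gamma}\,dt .
\]
The next statement is a version of the inequality of Fefferman, Kenig and Pipher \cite{fkp}; see also \cite{buckley}. We include a proof because the dependence on $\gamma$ is essential.

\begin{proposition}\label{square}
For every $\gamma\ge1$ and every $4$-adic interval $A$ with $|A|\ge\Delta$,
\[
\sum_{Q\subset A}|Q|\,\rho_Q^2\le4|A|\log\big(K_\alpha(\gamma)/|A|^2\big).
\]
\end{proposition}

\subsection{Oracle inequality}
A statistician who knew the baseline could use the exponent
\[
\gamma_*(\alpha)=\max\{\gamma\in\Gamma:\ K_\alpha(\gamma)\le e^{J/10}\}.
\]
It is well defined on $\mathcal A_1(R)$ for large $n$, because $K_\alpha(1)\le R^2$.

\begin{proposition}\label{oracle}
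Under Assumption \ref{assX}, there are $C$ and $n_0$, depending only on $\beta,L,R,\nu,\bar\mu,\underline\sigma,\bar\sigma$, such that for $n\ge n_0$, $q\in\mathcal Q(\beta,L)$ and $\alpha\in\mathcal A_1(R)$,
\[
\sup_{x\in I}\E\big((\hat F(x)-F(x))^2\,\big|\,D\big)\le\frac{C}{\P(D)}\,\frac{1}{J\max(J,\gamma_*(\alpha)^2)} .
\]
\end{proposition}

\subsection{Adaptive minimax estimation}
Let $\|\cdot\|_I$ be the norm of $L_2(I)$. For an estimator $\tilde F$ based on $(X,N)$ and for $1\le p\le\infty$, put
\[
\mathbf R_{n,p}(\tilde F)=\sup_{q\in\mathcal Q(\beta,L)}\ \sup_{\alpha\in\mathcal A_p(R)}\E\big(\|\tilde F-F\|_I^2\,\big|\,D\big),\qquad
\varphi_n(p)=(\log n)^{-\frac32+\frac1{p\vee2}} .
\]

\begin{proposition}\label{minimax}
Under Assumption \ref{assX}, for all $p\in[1,\infty]$, $R>1$, $\beta\in(1,2]$ and $L>0$,
\[
\limsup_{n\to\infty}\varphi_n(p)^{-2}\,\mathbf R_{n,p}(\hat F)<\infty,\qquad
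\liminf_{n\to\infty}\varphi_n(p)^{-2}\inf_{\tilde F}\mathbf R_{n,p}(\tilde F)>0 .
\]
\end{proposition}

The roughness of a semimartingale is almost the least that allows such a result.

\begin{proposition}\label{critical}
Instead of Assumption \ref{assX}, suppose that $X$ is continuous and that, for some $C,\delta>0$,
\[
\E(X_t-X_s)^2\le C\,|t-s|\,\big(\log(e/|t-s|)\big)^{-3-\delta},\qquad s\ne t.
\]
Let $D\in\sigma(X)$ have positive probability. Then $\liminf_n\inf_{\tilde F}\mathbf R_{n,\infty}(\tilde F)>0$ for every $R>1$.
\end{proposition}

This applies to every fractional Brownian motion with Hurst index above $1/2$.

\begin{remark}
The numerical constants in $J$, $\tau$ and $v$ are chosen to keep the proof short, and are not meant for moderate $n$. We do not treat $\beta\le1$, and we do not determine the exact constants in Proposition \ref{minimax}.
\end{remark}

\section{Exact risk for a parametric family}\label{parametric}

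In this section $X=W$ and $q(x)=e^{\theta x}$ on $\mathbb R$, with $|\theta|\le1$. There is no conditioning on $D$. For $r>0$ and $R>2e^r$, let
\[
\mathcal S(r,R)=\Big\{\alpha\in\mathcal A_1(R):\ \log\int_0^1\alpha\,dt-\int_0^1\log\alpha\,dt\le r\Big\}.
\]

\begin{proposition}\label{exact}
With the infimum taken over all estimators based on $(X,N)$,
\[
\lim_{n\to\infty}(\log n)^2\,\inf_{\tilde\theta}\ \sup_{|\theta|\le1,\ \alpha\in\mathcal S(r,R)}\E(\tilde\theta-\theta)^2=2\pi^2r .
\]
\end{proposition}

To approach this constant we use almost all scales between $1/n$ and $1$, and replace $\chi_Q$ by a discrete Hilbert transform. Fix an integer $b\ge3$ and $\varepsilon\in(0,1/2)$. A window is now a $b$-adic interval $Q$ with $n^{-1+\varepsilon}\le|Q|\le n^{-\varepsilon}$, and its children are $Q_1,\dots,Q_b$. Let $T$ be the $b\times b$ matrix with zero diagonal and $T_{ij}=b^{-1}\cot(\pi(i-j)/b)$ for $i\ne j$. Set
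\[
\chi_{Q,i}=\sum_{j=1}^bT_{ij}\one_{Q_j},\qquad\kappa_{Q,i}(t)=\int_0^t\chi_{Q,i}(s)\,ds,\qquad\phi(u)=\frac{3(u-1)}{u+2}.
\]
Let $\hat u_{Q,i}=bN(Q_i)/N(Q)$, with $\hat u_{Q,i}=1$ if $N(Q)=0$, and write $\phi_{Q,i}(N)=\phi(\hat u_{Q,i})$. With $N-\delta_t$ denoting $N$ without its point $t$, define
\begin{align*}
U_Q&=\sum_{i=1}^b\phi_{Q,i}(N)\int_0^1\chi_{Q,i}\,dX,\\
\tilde V_Q&=\sum_{i=1}^b\int_Q\kappa_{Q,i}(t)\big(\phi_{Q,i}(N)-\phi_{Q,i}(N-\delta_t)\big)\,dN_t .
\end{align*}
The estimator $\hat\theta$ is $\sum_QU_Q/\sum_Q\tilde V_Q$ truncated to $[-1,1]$, and is $0$ if the denominator vanishes. Its limiting normalised maximal risk tends to $2\pi^2r$ as $b\to\infty$ and $\varepsilon\to0$.

\section{Proof of Proposition \ref{oracle}}\label{prooforacle}

We need Proposition \ref{square} and an expansion of $S_G$, which is Proposition \ref{expansion} below. In this section, $n$ is large and $\ell=\log n$. Constants, including those in $O(\cdot)$, depend only on the quantities listed in Proposition \ref{oracle}. We write $\epsilon_n$ for any deterministic quantity bounded by $Ce^{-c_0\sqrt J}$ with $c_0>0$; it may change between occurrences. Examples are $h^{\beta-1}$, $\sqrt\Delta/h$ and $1/n$, multiplied by any power of $\ell$. Every $\gamma\in\Gamma$ is at most $\ell$, and every window has $n^{-1/7}\le|Q|\le\Delta$.

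For an interval $A$ made of cells, let $\mathsf p_A$ be the probability measure on $A$ whose density on each cell $c$ is proportional to $\bar\alpha_c^{\,\gamma}$. This measure is deterministic. Put
\[
\eta_Q=\int X_t\,(\mathsf p_{Q_3}-\mathsf p_{Q_1})(dt),\qquad Z_Q=\eta_Q\xi_Q-\langle X\rangle(Q_2).
\]

\begin{proposition}\label{expansion}
There is an event $\mathcal E$ with $\P(\mathcal E^c)\le1/n$ on which the following holds. The oscillation of $X$ on each block is at most $h/8$. For every $\gamma\in\Gamma$ and every assigned block $G$, we have $\max_{Q\subset G}|\hat\rho_Q-\rho_Q|\le\epsilon_n$ and
\begin{equation}\label{decomp}
S_G=f'(x_G)V_G+\frac2{\gamma J}\sum_{Q\subset G}\rho_Q\xi_Q+\frac{f'(x_G)}J\sum_{Q\subset G}(1-\rho_Q^2)Z_Q+O(\epsilon_n\Delta).
\end{equation}
\end{proposition}

\subsection{Proof of Proposition \ref{square}}
Let $Q$ be any $4$-adic interval longer than a cell, and define $\rho_Q$ as for windows. Since $m_Q$ is the mean of the four numbers $m_{Q_i}$, the arithmetic--geometric mean inequality gives
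\[
m_Q^4\ge\Big(\frac{m_{Q_1}+m_{Q_3}}2\Big)^2m_{Q_2}m_{Q_4}=\frac{m_{Q_1}m_{Q_2}m_{Q_3}m_{Q_4}}{1-\rho_Q^2}.
\]
As $\rho^2\le-\log(1-\rho^2)$, we obtain
\[
\tfrac14|Q|\rho_Q^2\le|Q|\log m_Q-\sum_{i=1}^4|Q_i|\log m_{Q_i}.
\]
Sum over all such $Q\subset A$, which include the windows. The right side telescopes to $|A|\log m_A-\gamma\sum_{c\subset A}\tau\log\bar\alpha_c$. By Jensen's inequality, $m_A\le|A|^{-1}\int_A\alpha^\gamma$ and
\[
-\gamma\sum_{c\subset A}\tau\log\bar\alpha_c\le\int_A\log\alpha^{-\gamma}\le|A|\log\Big(|A|^{-1}\int_A\alpha^{-\gamma}\Big).
\]
Extending the integrals of $\alpha^{\pm\gamma}$ to $[0,1]$ gives the result.

\subsection{Proof of Proposition \ref{expansion}}
\paragraph{\bf Control of the counts} Let $\mathcal E$ be the event on which
\begin{enumerate}
\item[(a)] the oscillation of $X$ on every $4$-adic interval $A$ with $|A|\ge\tau$ is at most $\ell\sqrt{|A|}$;
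\item[(b)] $|N(c)/\Lambda(c)-1|\le n^{-1/6}$ for every cell $c$ during which $X$ stays in $I$.
\end{enumerate}
We have $n^{-3/10}\le\tau\le64n^{-3/10}$, and there are at most $2/\tau$ intervals in (a). By the exponential inequality for continuous martingales, each of them fails with probability at most $2\exp(-(\ell/2-\bar\mu)^2/(2\bar\sigma^2))$.

The Cauchy--Schwarz inequality gives $\tau^2\le\int_c\alpha\int_c\alpha^{-1}\le R\int_c\alpha$. Hence the cells in (b) satisfy $\Lambda(c)\ge e^{-L}n^{2/5}/R$. Given $\mathcal F_1$, each of them fails with probability at most $2\exp(-n^{-1/3}\Lambda(c)/3)$ by Chernoff's bound. Therefore $\P(\mathcal E^c)\le1/n$.

From now on we work on $\mathcal E$. Since $\ell\sqrt\Delta\le h/8$, the first claim holds, and during an assigned block $G$ the path stays in the corresponding bin. For every cell $c\subset G$ and every $t\in c$,
\begin{equation}\label{cell}
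\Big|\log\frac{N(c)}{n\tau}-\log\bar\alpha_c-f(X_t)\Big|\le2n^{-1/6}+L\ell\sqrt\tau\le n^{-1/7}.
\end{equation}

\medskip
\paragraph{\bf Linearisation} Let $Q\subset G$ be a window and $i\in\{1,3\}$. By \eqref{cell},
\[
\log\frac{\hat m_{Q_i}}{m_{Q_i}}=\log\int e^{\gamma f(X_t)}\,\mathsf p_{Q_i}(dt)+O(\gamma n^{-1/7}).
\]
The oscillation of $\gamma f(X_t)$ on $Q$ is at most $L\ell^2\sqrt{|Q|}$. By Jensen's inequality and Hoeffding's lemma, the right side is $\gamma\int f(X_t)\,\mathsf p_{Q_i}(dt)+O(\ell^4|Q|)$. For $s,t\in Q$, the mean value theorem gives
\[
f(X_t)-f(X_s)=f'(x_G)(X_t-X_s)+O\big(h^{\beta-1}\ell\sqrt{|Q|}\big).
\]
Integrating against $\mathsf p_{Q_1}(ds)\,\mathsf p_{Q_3}(dt)$, we find
\[
\log\frac{\hat m_{Q_3}}{\hat m_{Q_1}}=\log\frac{m_{Q_3}}{m_{Q_1}}+\gamma f'(x_G)\eta_Q+O\big(\epsilon_n\sqrt{|Q|}\big),\qquad|\eta_Q|\le\ell\sqrt{|Q|}.
\]
The map $y\mapsto\tanh(y/2)$ sends these two logarithms to $\hat\rho_Q$ and $\rho_Q$, and its second derivative is bounded. Thus
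\[
\hat\rho_Q=\rho_Q+\frac\gamma2(1-\rho_Q^2)f'(x_G)\eta_Q+O\big(\epsilon_n\sqrt{|Q|}\big).
\]
In particular $|\hat\rho_Q-\rho_Q|\le\epsilon_n$. Multiply this expansion by $2\xi_Q/(\gamma J)$ and sum over $Q\subset G$. Since $|\xi_Q|\le\ell\sqrt{|Q|}$, the remainders add up to $O(\epsilon_n\Delta)$. Finally, $\eta_Q\xi_Q=\langle X\rangle(Q_2)+Z_Q$ and
\[
\frac1J\sum_{Q\subset G}(1-\rho_Q^2)\langle X\rangle(Q_2)=V_G+O(\epsilon_n\Delta).
\]
This proves \eqref{decomp}.

\subsection{Proof of Proposition \ref{oracle}}
Fix $x\in I$ and $\gamma\in\Gamma$. Let $\iota_G$ be the indicator that $G$ is retained and $x_G\le x$. It is $\mathcal G_{\min G}$-measurable. Define, on the whole probability space,
\[
M_\gamma=\frac2{\gamma J}\sum_G\iota_G\sum_{Q\subset G}\rho_Q\xi_Q,\qquad
M'_\gamma=\frac1J\sum_G\iota_Gf'(x_G)\sum_{Q\subset G}(1-\rho_Q^2)Z_Q .
\]

\medskip
\paragraph{\bf Control of the bias} Suppose that $\gamma$ is admissible. In each bin $B$, the sum of $V_G$ over the retained blocks lies in $[vh,vh+\bar\sigma^2\Delta]$. A bin to the left of $x$ therefore contributes $\int_Bf'+O(h^\beta+\Delta)$ to $v^{-1}\sum_G\iota_Gf'(x_G)V_G$. The bin containing $x$ contributes $O(h)$. With \eqref{estimator} and \eqref{decomp}, we get
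\begin{equation}\label{error}
\hat F_\gamma(x)-F(x)=\frac{M_\gamma+M'_\gamma}v+O(\epsilon_n)\quad\text{on }\mathcal E\cap\{\gamma\text{ admissible}\}.
\end{equation}

\medskip
\paragraph{\bf Control of $M_\gamma$} Each $\chi_Q$ has integral zero and is constant on the quarters of $Q$, so these functions are orthogonal. Hence $\Phi=\sum_Q\rho_Q\chi_Q$ satisfies $\int\Phi^2=\frac12\sum_Q|Q|\rho_Q^2$. The variable $\gamma JM_\gamma/2$ is the integral with respect to $X$ of a progressive process bounded by $|\Phi|$. Its second moment is thus at most $(\bar\sigma+\bar\mu)^2\int\Phi^2$. Using $|\rho_Q|\le1$, or Proposition \ref{square} with $A=[0,1)$, we obtain
\begin{equation}\label{variance}
\E M_\gamma^2\le\frac{C}{\gamma^2J^2}\min\big(J,\log K_\alpha(\gamma)\big).
\end{equation}

\medskip
\paragraph{\bf Control of $M'_\gamma$} We have $\eta_Q=\int g_Q\,dX$, where $g_Q(t)=(\mathsf p_{Q_3}-\mathsf p_{Q_1})((t,1])$. This function takes values in $[0,1]$, equals $1$ on $Q_2$, and vanishes outside $Q_1\cup Q_2\cup Q_3$. So $g_Q\chi_Q=\one_{Q_2}$, whatever the baseline. It\^o's isometry, the Burkholder--Davis--Gundy inequality and Assumption \ref{assX} give
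\[
|\E(Z_Q\mid\mathcal G_{\min Q})|\le C|Q|^{3/2},\qquad\E Z_Q^2\le C|Q|^2 .
\]
In $JM'_\gamma$, the coefficient of $Z_Q$ is $\mathcal G_{\min Q}$-measurable and bounded by $L$. Split the sum over the $4^j$ windows of length $4^{-j}$ into its predictable part and a sum of martingale differences. Both have $L_2$ norm at most $C2^{-j}$. Summing over $j\ge k$ yields $\E(M'_\gamma)^2\le\epsilon_n$.

\medskip
\paragraph{\bf Admissibility of the oracle} Take $\gamma=\gamma_*=\gamma_*(\alpha)$ and work on $D\cap\mathcal E$. By Proposition \ref{square}, every block satisfies
\[
\sum_{Q\subset G}|Q|\rho_Q^2\le4\Delta\big(J/10+2k\log4\big)\le J\Delta/2 .
\]
Since $\langle X\rangle(Q_2)\ge\underline\sigma^2|Q|/4$, every assigned block has
\[
V_G\ge\underline\sigma^2\Delta(1/2-\epsilon_n)/4\ge\underline\sigma^2\Delta/16 .
\]
On $D$, the path spends a time at least $\nu h/4$ within $h/8$ of the centre of any given bin. Every block containing such a time is assigned to that bin. Each bin thus receives at least $\nu h/(4\Delta)$ blocks, and their $V_G$ sum to at least $\nu\underline\sigma^2h/64=vh$. So $\gamma_*$ is admissible and $\hat\gamma\ge\gamma_*$.

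\medskip
\paragraph{\bf Conclusion} As $|F|\le L\le\ell$, truncation does not increase the error. By \eqref{error} and the last two steps,
\[
\E\big((\hat F(x)-F(x))^2\one_D\big)\le C\sum_{\gamma\in\Gamma,\ \gamma\ge\gamma_*}\E M_\gamma^2+\epsilon_n+4\ell^2\,\P(\mathcal E^c).
\]
By \eqref{variance}, each term with $\gamma\ge\sqrt J$ is at most $C/(\gamma^2J)$. These bounds form a geometric series with sum at most $C/(J\max(J,\gamma_*^2))$. The term $\gamma=1$ is present only if $\gamma_*=1$, and it is at most $C/J^2$ because $K_\alpha(1)\le R^2$. The two remaining terms are $O(J^{-3})$, which is enough since $\gamma_*\le J$.

\section{Other proofs}\label{otherproofs}

We write $\mathrm{TV}$ for the total variation distance. It is bounded by the Hellinger distance $(\int(\sqrt{dP}-\sqrt{dP'})^2)^{1/2}$, whose square is subadditive over products. For Poisson processes with intensities $\lambda$ and $\lambda'$, $\mathrm{TV}$ is at most $\int|\lambda-\lambda'|$, and also at most $(\int(\sqrt\lambda-\sqrt{\lambda'})^2)^{1/2}$.

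We use the probability density $\varpi(y)=\cos^2(\pi y/2)\one_{|y|\le1}$. The derivative of $\sqrt\varpi$ has squared $L_2$ norm $\pi^2/4$. So $\varpi$ has Fisher information $\pi^2$, and its Hellinger distance to its translate by $u$ is at most $\pi|u|/2$.

\subsection{Proof of Proposition \ref{minimax}}
\paragraph{\bf Lower bound} Let $Y_t=(X_t\vee0)\wedge1$ and $q_\theta(x)=\exp(\theta((x\vee0)\wedge1))$, for $0\le\theta\le1\wedge L$. Then $q_\theta\in\mathcal Q(\beta,L)$ and $F_\theta(x)=\theta x$. Put
\[
\omega(u)=\sup_{|t-s|\le u}\E(X_t-X_s)^2,\qquad H=\lceil3\log_2n\rceil .
\]
We use the Haar functions $\psi_{ji}$ with sup norm one. Level $0$ consists of the constant $1$. Level $j\ge1$ consists of $2^{j-1}$ functions, each equal to $1$ and $-1$ on the two halves of a dyadic interval of length $2^{1-j}$. Let $\Pi Y=\sum_{j<H}\sum_iy_{ji}\psi_{ji}$ be the orthogonal projection of $Y$ on the first $H$ levels, and let $\omega_j=\sum_i\E y_{ji}^2$.

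For $j\ge1$, $y_{ji}$ is half an average of increments of $Y$ at lag $2^{-j}$. The function $\Pi Y$ is the average of $Y$ on dyadic intervals of length $2^{1-H}$. Hence
\begin{equation}\label{haar}
\omega_0\le1,\qquad\omega_j\le2^j\omega(2^{-j})\quad(j\ge1),\qquad\sup_t\E|Y_t-\Pi Y_t|\le\omega(2^{1-H})^{1/2}.
\end{equation}

Let the $\zeta_{ji}$ be independent variables with density $\varpi$, independent of $X$. Take the prior
\[
\alpha=e^a,\qquad a=\sum_{j<H}s_j\sum_i\zeta_{ji}\psi_{ji},
\]
where the amplitudes $s_j>0$ will be chosen so that $\alpha\in\mathcal A_p(R)$ for all values of the $\zeta_{ji}$. Given $X$, let $P_\theta$ be the law of $N$ under $q_\theta$, averaged over this prior. Let $P'_\theta$ be the corresponding law for the intensity $ne^{a+\theta\Pi Y}$.

The laws $P'_\theta$ and $P_0$ are the images of two product measures under the same Markov kernel. These product measures differ by a translation of each $\zeta_{ji}$ by $\theta y_{ji}/s_j$. To compare $P_\theta$ with $P'_\theta$, we use the first Poisson bound, the inequality $\int e^a\le eR$, and \eqref{haar}. This gives
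\begin{equation}\label{tv}
\E\big(\mathrm{TV}(P_0,P_\theta)\,\big|\,D\big)\le\frac1{\P(D)}\bigg(\frac{\pi\theta}2\Big(\sum_{j<H}\frac{\omega_j}{s_j^2}\Big)^{1/2}+e^2Rn\,\omega(2^{1-H})^{1/2}\bigg).
\end{equation}
Every $\tilde F$ satisfies $\|\tilde F-F_0\|_I^2+\|\tilde F-F_\theta\|_I^2\ge\theta^2/6$. Integrating against $\min(P_0,P_\theta)$, and then over $X$ given $D$, shows that
\begin{equation}\label{lecam}
\inf_{\tilde F}\mathbf R_{n,p}(\tilde F)\ge\theta^2/24\quad\text{if the right side of \eqref{tv} is at most }1/2 .
\end{equation}

Now take $s_j=s=c_1H^{-1+1/(p\vee2)}$ with $0<c_1\le1/8$. If $p=\infty$, then $|a|\le c_1$, and $c_1\le\log R$ ensures $\alpha\in\mathcal A_\infty(R)$.

If $p<\infty$, fix the $\zeta_{ji}$ and put $Z=a/(s\sqrt H)$, so that $|Z|\le\sqrt H$. Under Lebesgue measure on $[0,1]$, $Z$ is the sum of a constant in $[-1,1]$ and a dyadic martingale $Z'$, which has fewer than $H$ increments, each bounded by $H^{-1/2}$. Thus $\int e^{uZ'}\le e^{u^2/2}$ for all real $u$. It follows that $\int e^{Z'^2/4}\le\sqrt2$, and then that $\int e^{Z^2/8}\le2$. Moreover,
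\[
|a|^p=c_1^pH^{1-p/2}|Z|^p\le c_1Z^2\quad(p\ge2),\qquad|a|^p=c_1^p|Z|^p\le c_1(1+Z^2)\quad(p\le2).
\]
By Jensen's inequality, $\int e^{|a|^p}\le e^{c_1}2^{8c_1}$. This is at most $R$ when $c_1$ is small.

Under Assumption \ref{assX}, $\omega(u)\le Cu$. So the $\omega_j$ are bounded, and the last term in \eqref{tv} tends to $0$. Therefore \eqref{lecam} applies for large $n$ with $\theta=c_2s/\sqrt H$, where $c_2>0$ is a small constant. This $\theta$ is of order $\varphi_n(p)$.

\medskip
\paragraph{\bf Upper bound} We apply Proposition \ref{oracle} with $eR$ in place of $R$. For $p\le2$ it gives the bound $C/J^2$ directly. For $2<p<\infty$, the inequality $\gamma|y|\le|y|^p+\gamma^{p/(p-1)}$ gives
\[
\log K_\alpha(\gamma)\le2\log R+2\gamma^{p/(p-1)}.
\]
For $p=\infty$, we have $\log K_\alpha(\gamma)\le2\gamma\log R$. In both cases there is $c_3\in(0,1]$ such that, for large $n$, $K_\alpha(\gamma)\le e^{J/10}$ whenever $1\le\gamma\le c_3J^{1-1/p}$. Since $1-1/p>1/2$, the set $\Gamma$ eventually contains an element between $c_3J^{1-1/p}/2$ and $c_3J^{1-1/p}$. Hence $\gamma_*(\alpha)\ge c_3J^{1-1/p}/2$, and the risk is at most $CJ^{-3+2/p}$.

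\subsection{Proof of Proposition \ref{critical}}
The bounds \eqref{haar}, \eqref{tv} and \eqref{lecam} did not use Assumption \ref{assX}. Here $\omega_j\le C(1+j)^{-3-\delta}$. Take $s_j=c_1(1+j)^{-1-\delta/3}$, with $c_1$ such that $\sum_{j\ge0}s_j\le\log R$. The prior is then supported by $\mathcal A_\infty(R)$, and
\[
\sum_{j<H}\omega_j/s_j^2\le C\sum_{j\ge0}(1+j)^{-1-\delta/3}<\infty .
\]
The last term in \eqref{tv} again tends to $0$. So \eqref{lecam} holds for all large $n$ with a fixed $\theta>0$.

\subsection{Proof of Proposition \ref{exact}}
\paragraph{\bf Lower bound} We use a Gaussian prior in the manner of Pinsker \cite{pinsker}. Let $e_0=1$ and $e_j(t)=\sqrt2\cos(\pi jt)$, and put $x_j=\int_0^1Xe_j\,dt$. Then $\E x_0^2=1/3$. Integration by parts shows that the $x_j$, $j\ge1$, are independent with law $\mathcal N(0,(\pi j)^{-2})$. Let $\Pi X=\sum_{j\le n}x_je_j$.

Fix $r'\in(0,r)$ and $M>0$. Independently of $X$, draw
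\[
a=\sum_{j=0}^ns_j\zeta_je_j,\qquad s_j^2=\frac{2r'}{(j\vee1)\log n},\qquad\theta=\frac{M\zeta}{\log n},
\]
where the $\zeta_j$ are standard normal, $\zeta$ has density $\varpi$, and all are independent.

The variance of $a(t)$ is bounded uniformly in $n$ and $t$. The series $\sum_j\cos(ju)/j$ converges for $u\notin2\pi\mathbb Z$. Hence, for distinct $s,t\in(0,1)$, we have $\operatorname{Var}a(t)\to2r'$ and $\operatorname{Cov}(a(s),a(t))\to0$. By dominated convergence of the first two moments, $\int g(a(t))dt\to\E g(\sqrt{2r'}\zeta_0)$ in probability for every continuous $g$ of at most exponential growth. In particular $\int a\to0$, $\int e^a\to e^{r'}$, and $\int e^{|a|}$ tends to a limit below $2e^{r'}<R$. Thus $e^a\in\mathcal S(r,R)$ with probability tending to one.

Replace the intensity $ne^{a+\theta X}$ by $ne^{a+\theta\Pi X}$. The variables $a(t)$, $X_t$ and $\Pi X_t$ are jointly Gaussian with bounded variances. By the second Poisson bound and the Cauchy--Schwarz inequality, the squared total variation distance between the two laws of $(\theta,a,X,N)$ is at most
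\[
n\,\E\int_0^1e^{a}\big(e^{\theta X/2}-e^{\theta\Pi X/2}\big)^2dt\le\frac{CM^2n}{(\log n)^2}\sum_{j>n}\frac1{(\pi j)^2}\longrightarrow0 .
\]
In the modified model, $(X,N)$ is a randomisation of $(X,a+\theta\Pi X)$. Given $X$, the latter is a Gaussian shift model. Its Fisher information for $\theta$ is
\[
\mathcal I_n=\sum_{j=0}^n\frac{\E x_j^2}{s_j^2}\sim\frac{(\log n)^2}{2\pi^2r'} .
\]
The van Trees inequality \cite{gill} bounds the Bayes quadratic risk from below by the inverse of the sum of $\mathcal I_n$ and the Fisher information of the prior, which is $\pi^2(\log n)^2/M^2$.

Truncating an estimator to $[-M/\log n,M/\log n]$ does not increase its loss on the support of the prior, and bounds its normalised loss by $4M^2$. The change of intensity and the event $e^a\notin\mathcal S(r,R)$ then affect the normalised Bayes risk by $o(1)$. So the lower limit of the normalised minimax risk is at least
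\[
\Big(\frac1{2\pi^2r'}+\frac{\pi^2}{M^2}\Big)^{-1}.
\]
We let $M\to\infty$ and $r'\uparrow r$.

\medskip
\paragraph{\bf Upper bound} Constants now depend on $b,\varepsilon,r,R$. Let $H$ be the number of window lengths, so that $H\sim(1-2\varepsilon)\log n/\log b$. We omit the index $Q$ when no confusion can arise.

The matrix $T$ is circulant and antisymmetric, so its row and column sums vanish. For $0<j<b$ we have $\sum_{d=1}^{b-1}\cot(\pi d/b)\sin(2\pi jd/b)=b-2j$. The eigenvalues of $T$ therefore have modulus at most $1$, and $\|T\|\le1$.

It follows that $\kappa_i$ vanishes outside $Q$, that $|\kappa_i|\le C|Q|$, and that $\sum_i\kappa_i=0$. Since $T_{ii}=0$, $\kappa_i$ has a constant value $\bar\kappa_i$ on $Q_i$. These values satisfy
\begin{equation}\label{trace}
\sum_{i=1}^b\bar\kappa_i=\frac{|Q|}b\sum_{j<i}T_{ij}=w_b|Q|,\qquad
w_b=\frac1{b^2}\sum_{1\le d<b/2}(b-2d)\cot\frac{\pi d}b>0 .
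\end{equation}
As $\cot y-1/y$ is bounded on $(0,\pi/2]$, we have $w_b\sim\pi^{-1}\log b$ when $b\to\infty$.

\medskip
\emph{The baseline term.} Let $u_i=\bar\alpha_{Q_i}/\bar\alpha_Q\in(0,b]$. For $y>-1$, Jensen's inequality gives
\[
2\big(y-\log(1+y)\big)=y^2\int_0^1\frac{2(1-s)}{(1+sy)^2}\,ds\ge\frac{y^2}{(1+y/3)^2}=\phi(1+y)^2 .
\]
We apply this with $y=u_i-1$, and use $\sum_i(u_i-1)=0$. Telescoping, followed by Jensen's inequality at the first and last scales, yields
\begin{equation}\label{energy}
\sum_Q\sum_i|Q_i|\,\phi(u_i)^2\le2\sum_Q\Big(|Q|\log\bar\alpha_Q-\sum_i|Q_i|\log\bar\alpha_{Q_i}\Big)\le2r .
\end{equation}
The functions $\Phi_Q=\sum_i\phi(u_i)\chi_i$ have integral zero and are constant on the children of $Q$, so they are orthogonal. Since $\|T\|\le1$, \eqref{energy} gives
\begin{equation}\label{leading}
\E\Big(\sum_Q\int\Phi_Q\,dX\Big)^2\le2r .
\end{equation}

\medskip
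\emph{The sampling error.} Given $X$ and $N(Q)\ge1$, the variable $\hat u_i/b$ is a binomial proportion with mean $\Lambda(Q_i)/\Lambda(Q)$. This mean differs from $u_i/b$ by at most $e^{\operatorname{osc}_QX}-1$. Also,
\[
\E\Big(\frac1{1+N(Q)}\,\Big|\,X\Big)\le\frac1{\Lambda(Q)}\le\frac{e^{\sup|X|}}{n|Q|^2}\int_Q\alpha^{-1}.
\]
Put $E_Q=\sum_i(\hat u_i-u_i)^2+(1+N(Q))^{-1}$. The preceding bounds give
\[
\E E_Q\le C|Q|+Cn^{-1}|Q|^{-2}\int_Q\alpha^{-1}.
\]
Summing over the windows of any one length, and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{sampling}
\sum_{|Q|=b^{-j}}|Q|\,(\E E_Q)^{1/2}\le Cn^{-\varepsilon/2}.
\end{equation}

\medskip
\emph{The denominator.} If $N(Q)\ge2$, removing a point $t\in Q$ subtracts $(b\one_{Q_i}(t)-\hat u_i)/(N(Q)-1)$ from $\hat u_i$. The function $\phi$ is smooth on $[0,b]$ with $\phi'(1)=1$. Therefore
\[
\phi_i(N)-\phi_i(N-\delta_t)=\frac{b\one_{Q_i}(t)-1+O\big(|\hat u_i-1|+1/N(Q)\big)}{N(Q)} .
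\]
Using $\sum_i\kappa_i=0$ and \eqref{trace}, we deduce
\begin{equation}\label{den}
\tilde V_Q=w_b|Q|+O\Big(|Q|\sum_i|\hat u_i-1|+\frac{|Q|}{1+N(Q)}\Big).
\end{equation}
This also holds when $N(Q)\le1$, and in all cases $|\tilde V_Q|\le C|Q|$.

Since $|u-1|\le C|\phi(u)|$ on $[0,b]$, \eqref{energy} and the Cauchy--Schwarz inequality give $\sum_Q|Q|\sum_i|u_i-1|\le C\sqrt H$. Combining this with \eqref{den}, \eqref{sampling} and Markov's inequality, we obtain
\begin{equation}\label{den2}
\P\Big(\Big|\sum_Q\tilde V_Q-w_bH\Big|>C\sqrt H\Big)\le CHn^{-\varepsilon/2}.
\end{equation}

\medskip
\emph{The numerator.} Let $s=\min Q$. We claim that
\begin{equation}\label{centred}
\E(U_Q-\theta\tilde V_Q\mid\mathcal G_s)=0 .
\end{equation}
Indeed, $\Psi_i(X)=\E(\phi_i(N)\mid\mathcal F_1\vee\mathcal G_s)$ is a bounded $C^1$ function of $\Lambda(Q_1),\dots,\Lambda(Q_b)$. Its $j$-th partial derivative is $\E(\phi_i(N+\delta_t)-\phi_i(N)\mid X)$ for any $t\in Q_j$, and this is bounded. The derivative of $\Psi_i$ when $X$ is shifted in the direction $\kappa_i$ is thus
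\begin{multline*}
\theta\int_Q\kappa_i(t)\,\E\big(\phi_i(N+\delta_t)-\phi_i(N)\mid X\big)\lambda_t\,dt\\
=\theta\,\E\Big(\int_Q\kappa_i(t)\big(\phi_i(N)-\phi_i(N-\delta_t)\big)dN_t\,\Big|\,X\Big).
\end{multline*}
The equality is Mecke's formula $\E\int g(t,N-\delta_t)dN_t=\int\E g(t,N)\lambda_tdt$ for bounded $g$ \cite[Chapter 4]{last}, applied given $X$. The shift $\kappa_i$ vanishes up to time $s$ and has derivative $\chi_i$. By Gaussian integration by parts, $\E(\Psi_i(X)\int\chi_i\,dX\mid\mathcal G_s)$ is the conditional expectation of this directional derivative. Summing over $i$ proves \eqref{centred}.

Now let
\[
d_Q=U_Q-\theta\tilde V_Q-\int\Phi_Q\,dX=\sum_i\big(\phi(\hat u_i)-\phi(u_i)\big)\int\chi_i\,dX-\theta\tilde V_Q .
\]
By \eqref{centred}, the $d_Q$ of any one window length are martingale differences. The function $\phi$ is bounded and Lipschitz on $[0,b]$, so the Cauchy--Schwarz inequality gives
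\[
\E d_Q^2\le C|Q|(\E E_Q)^{1/2}+C|Q|^2 .
\]
By \eqref{sampling} and the triangle inequality over the $H$ lengths, $\sum_Qd_Q$ has $L_2$ norm at most $CHn^{-\varepsilon/4}$. Together with \eqref{leading}, this gives
\[
\E\Big(\sum_QU_Q-\theta\sum_Q\tilde V_Q\Big)^2\le2r+o(1).
\]
Finally, we use \eqref{den2} and $|\hat\theta-\theta|\le2$. Uniformly in $|\theta|\le1$ and $\alpha\in\mathcal S(r,R)$,
\[
(\log n)^2\,\E(\hat\theta-\theta)^2\le\frac{2r(\log b)^2}{(1-2\varepsilon)^2w_b^2}+o(1).
\]
The constant on the right tends to $2\pi^2r$ as $b\to\infty$ and $\varepsilon\to0$, which completes the proof.

\end{document}
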